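# The Sharp Contraction Constant for Hybrid Extragradient Methods with a Strictly Pseudocontractive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity methods of Yao–Liou–Kang and Ceng–Guu–Yao for common solutions of variational inequalities and the fixed-point problem of a $k$-strict pseudocontraction in a Hilbert space. Both were analyzed for $\rho$-contractions with $\rho<1/2$ and Mann weights bounded away from zero. We keep the usual step sizes and the weight conditions $(\gamma_n+\delta_n)k\le\gamma_n$ and $\inf\delta_n>0$. We take viscosity weights with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$, and drop the other parameter conditions. The second method then converges strongly for every $\rho<1$. The first converges for all data and weights if and only if $\rho^2+k^2<1$. Outside this quarter disc we find the exact constant in the damping of order $\alpha_n$ that restores convergence. Compactness of the domain does not prevent the failure, but it cannot occur when the contraction is a gradient. For constant weights we give necessary and sufficient conditions for both methods, when the domain is the whole space or only the fixed-point problem is present.

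## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, we write $\mathrm{VI}(A,C)$ for the set of $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$
Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with
$$\langle\mu_1B_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\mu_2B_2x^*+y^*-x^*,x-y^*\rangle\ge0\quad\forall x\in C.\tag{1.2}$$
Ceng, Wang and Yao [1] showed that its solutions are the pairs $(x^*,P_C(x^*-\mu_2B_2x^*))$ with $x^*\in\Gamma:=\mathrm{Fix}(G)$, where $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$.

The following **standing assumptions** apply in the whole paper.

- $A,B_1,B_2$ are inverse strongly monotone with constants $a_0,a_1,a_2>0$, and $\mu_i\in(0,2a_i)$.
- $S:C\to C$ is $k$-strictly pseudocontractive and $Q:C\to C$ is a $\rho$-contraction, where $k,\rho\in[0,1)$.
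- $\Omega:=\mathrm{Fix}(S)\cap\Gamma\cap\mathrm{VI}(A,C)$ is nonempty.

The point to be computed is the unique solution of $\bar x=P_\Omega Q\bar x$. For $\eta\in[0,1]$ and $x_0\in C$, consider
$$\begin{aligned}z_n&=P_C(x_n-\lambda_nAx_n),\qquad t_n=Gz_n,\\ y_n&=\alpha_nQx_n+(1-\alpha_n)t_n,\\ x_{n+1}&=\beta_nx_n+\gamma_n\big(\eta y_n+(1-\eta)t_n\big)+\delta_nSy_n.\end{aligned}\tag{1.3}$$
We always assume that $\beta_n,\gamma_n,\delta_n\ge0$ have sum $1$, and that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Yao, Liou and Kang treated the case $\eta=0$, $A=0$.

**Theorem YLK** (see [2, Theorem 3.2]). *Let $\eta=0$, $A=0$ and $\rho<1/2$, and let $C$ be bounded. Suppose that*

*(a) $(\gamma_n+\delta_n)k\le\gamma_n<(1-2\rho)\delta_n$;*

*(b) $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$;*

*(c) $\gamma_{n+1}/(1-\beta_{n+1})-\gamma_n/(1-\beta_n)\to0$.*

*Then $x_n\to\bar x$ strongly.*

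Condition (a) can hold only if $k<(1-2\rho)/(2-2\rho)$. Ceng, Guu and Yao added problem (1.1), passed to $\eta=1$, and removed both this restriction and the boundedness of $C$.

**Theorem CGY** (see [3, Theorem 3.1]). *Let $\eta=1$ and $\rho<1/2$. Suppose that $(\gamma_n+\delta_n)k\le\gamma_n$, that (b) and (c) hold, that $0<\liminf\lambda_n\le\limsup\lambda_n<2a_0$, and that $\lambda_{n+1}-\lambda_n\to0$. Then $x_n\to\bar x$ strongly.*

One expects any bound on $\rho$ other than $\rho<1$ to come from the proof alone. The standard viscosity iteration converges for every contraction [4]. Suzuki [5] showed that, for iterations of Halpern type with nonexpansive mappings, convergence for all constant anchors implies convergence for all contractions. Maingé's technique [6] dispenses with conditions such as (c) when the steps are uniformly averaged.

The sharpness results we know also do not involve $\rho$. Bartz, Dao and Phan [7] and Giselsson and Moursi [8] determined the constants for compositions of conically averaged mappings. Sulaver [9] recently found the exact scales, relative to $\alpha_n$, at which resolvent and relaxation parameters may vanish. Her thresholds are the same for all contractions.

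We show that for (1.3) a restriction on $\rho$ can be necessary, and we determine it. The results go beyond Theorems YLK and CGY in the following respects.

(i) Suppose that $\alpha_{n+1}/\alpha_n\to1$ and that $\{\lambda_n\}$ stays in a compact subset of $(0,2a_0)$. Require of the weights only $(\gamma_n+\delta_n)k\le\gamma_n$ and $\inf\delta_n>0$. Then (1.3) converges for all data and weights if and only if
$$\rho^2+(1-\eta)^2k^2<1.$$
So for $k>0$, the choice $\eta=1$ made in [3] is the only one that admits every contraction.

(ii) When this inequality fails, we find the smallest constant $b^*$ for which $\liminf\,(1-\delta_n/(1-k))/\alpha_n>b^*$ guarantees convergence.

(iii) Failure occurs on a compact subset of $\mathbb R^3$. If $\rho^2+(1-\eta)^2k^2>1$, even the arithmetic means of the iterates can converge to a wrong point of $\Omega$.

(iv) In the setting of (i), every gradient contraction gives convergence. This includes constant anchors, so Suzuki's principle does not extend to (1.3).

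(v) For constant weights we find the exact range of convergence, boundary included, if $C=H$ or $A=B_1=B_2=0$. In the latter case the method of [3] itself, at the largest weight $\delta=1-k$, converges for all data if and only if $\rho^2+\beta^2<1$.

Some regularity of $\{\alpha_n\}$ is unavoidable in (i), since Halpern's iteration already needs it [10].

## 2. Preliminaries

A mapping $B$ is $a$-inverse strongly monotone if $\langle Bx-By,x-y\rangle\ge a\|Bx-By\|^2$. A mapping $S$ is $k$-strictly pseudocontractive if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2 .$$
This holds exactly when
$$N:=kI+(1-k)S$$
is nonexpansive; see [11]. We say that a nonexpansive mapping $T$ has *index* $\omega\ge0$ if
$$\|(I-T)x-(I-T)y\|^2\le\omega\big(\|x-y\|^2-\|Tx-Ty\|^2\big).$$
For $\omega>0$ this means that $T$ is $\omega/(1+\omega)$-averaged.

**Lemma 2.1** (see [12, Chapter 4]). *$P_C$ has index $1$. If $B$ is $a$-inverse strongly monotone and $0<\mu<2a$, then $I-\mu B$ has index $\mu/(2a-\mu)$. Indices add under composition.*

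We also use the standard fact that $\|x-P_C(x-\lambda Ax)\|$ is nondecreasing in $\lambda>0$ for $x\in C$.

**Lemma 2.2** (see [13]). *Let real sequences satisfy $V_{n+1}\le(1-p_n)V_n+p_nq_n$, where $p_n\in[0,1]$ and $\sum p_n=\infty$. Then $\limsup V_n\le\max\{0,\limsup q_n\}$.*

Part (ii) of the next lemma rests on the estimate behind Baillon's ergodic theorem [14].

**Lemma 2.3.** *Let $M:C\to C$ be nonexpansive and $\bar x\in\mathrm{Fix}(M)$. Suppose that $\langle g,x-\bar x\rangle\le0$ for all $x\in\mathrm{Fix}(M)$.*

*(i) If $\{x_j\}\subset C$ is bounded and $x_j-Mx_j\to0$, then $\limsup\langle g,x_j-\bar x\rangle\le0$.*

*(ii) For each $r>0$ there are nonnegative numbers $\theta_l\to0$ such that $\sum_{i<l}\langle g,M^ix-\bar x\rangle\le l\theta_l$ whenever $x\in C$ and $\|x-\bar x\|\le r$.*

*Proof.* Part (i) follows from the demiclosedness of $I-M$. For (ii), put $z=l^{-1}\sum_{i<l}M^ix$. Then
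$$\sum_{i<l}\|M^ix-z\|^2+l\|z-Mz\|^2=\sum_{i<l}\|M^ix-Mz\|^2\le\|x-Mz\|^2+\sum_{i<l}\|M^ix-z\|^2 .$$
Hence $\|z-Mz\|^2\le4r^2/l$, and (i) applies. □

For $\nu\in[0,1)$ and $b\ge0$, define
$$h_b(\varphi)=1-\nu\cos\varphi-\rho\,|1-\nu e^{i\varphi}|+b(1-\cos\varphi),\qquad b^*=\frac{\nu\big(\nu-\sqrt{1-\rho^2}\big)}{1-\nu}.\tag{2.1}$$

**Lemma 2.4.** *If $\rho^2+\nu^2<1$, then $\min h_0>0$. If $\rho^2+\nu^2\ge1$, then $b^*\ge0$, $\min h_b>0$ for every $b>b^*$, and $h_{b^*}(\varphi^*)=0$ for some $\varphi^*\in(0,\pi)$.*

*Proof.* Put $r=|1-\nu e^{i\varphi}|$, so that $r^2=(1-\nu)^2+2\nu(1-\cos\varphi)$. The first claim follows from
$$2h_0=(r-\rho)^2+1-\rho^2-\nu^2.$$
In the second case $\rho,\nu>0$ and $\tau:=\sqrt{1-\rho^2}\le\nu$. Expansion gives
$$h_b=\frac{1-\tau}{2(1-\nu)}(r-r^*)^2+(b-b^*)(1-\cos\varphi),\qquad r^*=\frac{(1-\nu)(1+\tau)}{\rho}.$$
Since $1-\nu<r^*\le\sqrt{1-\nu^2}<1+\nu$, the value $r^*$ is attained at some $\varphi^*\in(0,\pi)$ and not at $\varphi=0$. □

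**Lemma 2.5.** *Let $N=\nabla f:H\to H$ be nonexpansive with $N\bar x=\bar x$. Put $E(x,y)=\|x-y\|^2-\|Nx-Ny\|^2$. Then*
$$\|x-Ny\|^2\le\|y-Nx\|^2+2E(x,\bar x)+E(x,y).$$

*Proof.* We may take $\bar x=0$. The function $\phi=f+\|\cdot\|^2/2$ is convex with a $2$-Lipschitz gradient. By [12, Theorem 18.15],
$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\tfrac14\|\nabla\phi(x)-\nabla\phi(y)\|^2.$$
This says that $f(x)-f(y)\ge\frac12\langle Nx+Ny,x-y\rangle-\frac14E(x,y)$. Adding it for the ordered pairs $(x,0)$, $(0,y)$, $(y,x)$ gives
$$2\langle Nx,y\rangle-2\langle Ny,x\rangle\le E(x,0)+E(y,0)+E(x,y).$$
The left side equals $\|x-Ny\|^2-\|y-Nx\|^2-E(x,0)+E(y,0)$. □

## 3. Main Results

Put
$$\nu=(1-\eta)k,\qquad c_n=\frac{\delta_n}{1-k},\qquad\sigma_n=1-c_n .$$
The condition $(\gamma_n+\delta_n)k\le\gamma_n$ is equivalent to $\sigma_n\ge\beta_n$. When $\sigma_n=\beta_n=0$, the last line of (1.3) becomes
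$$x_{n+1}=N\big(t_n+\alpha_n(Qx_n-t_n)\big)-\nu\alpha_n(Qx_n-t_n).$$
Thus the viscosity correction is added before $N$ acts, and the fraction $\nu$ of it is withdrawn afterwards. If $N$ rotates by an angle $\varphi$, the two terms are no longer parallel. The function $h_b$ measures their net effect when $\sigma_n\approx b\alpha_n$. We first prove that no nonlinear data do worse than this.

**Theorem 3.1.** *Under the standing assumptions, let $\{x_n\}$ be generated by (1.3), where*

*(i) $(\gamma_n+\delta_n)k\le\gamma_n$ for all $n$, and $\inf\delta_n>0$;*

*(ii) $0<\inf\lambda_n\le\sup\lambda_n<2a_0$;*

*(iii) $\alpha_{n+1}/\alpha_n\to1$ or $\sigma_n/\alpha_n\to\infty$.*

*Suppose that*
$$\rho^2+\nu^2<1\qquad\text{or}\qquad\liminf_{n\to\infty}\frac{\sigma_n}{\alpha_n}>b^*=\frac{\nu\big(\nu-\sqrt{1-\rho^2}\big)}{1-\nu}.\tag{3.1}$$
*Then $x_n\to\bar x$ strongly, and $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves (1.2).*

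*Proof.* Put $g=Q\bar x-\bar x$ and $M=NGP_C(I-\lambda_-A)$, where $\lambda_-=\inf\lambda_n$. The mappings $G$ and $P_C(I-\lambda_-A)$ fix $\bar x$ and have finite index. Hence $\mathrm{Fix}(M)=\Omega$, and Lemma 2.3 applies to $M$ and $g$.

We omit the subscript $n$ where possible and write
$$u=x_n-\bar x,\quad v=t_n-\bar x,\quad D=Qx_n-t_n,\quad w=v+\eta\alpha D,\quad Y=v+\alpha D,\quad Z=Ny_n-\bar x,$$
$$F=u-(Qx_n-Q\bar x),\qquad s_n=\|u\|^2,\qquad R=1+\|u\|.$$
All these vectors are $O(R)$, with constants independent of $n$. Moreover $\|v\|\le\|u\|$, $\|Z\|\le\|Y\|$ and $\|F-u\|\le\rho\|u\|$. Since $\delta S=cN-ckI$ and $\gamma=\sigma-\beta+ck$, we have
$$u_{n+1}=\beta u+(\sigma-\beta)w+cZ-c\nu\alpha D.\tag{3.2}$$
Define
$$\Lambda_n=c\Big(\|u\|^2-\|v\|^2+\|Y\|^2-\|Z\|^2+\sigma\min\{\|u-Z\|,\|w-Z\|\}^2\Big),$$
$$\varepsilon_n=\sqrt{\Lambda_n}+\alpha R,\qquad\xi_n=\eta(\sigma-\beta)\langle g,u\rangle+c\langle g,u-\nu Z\rangle .$$

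*Step 1. We have*
$$s_{n+1}\le s_n-\Lambda_n-2\alpha c\langle F,u-\nu Z\rangle+2\alpha\xi_n+O(\alpha R\varepsilon).\tag{3.3}$$

Indeed, $\inf c_n>0$, so Lemma 2.1 gives
$$\|x_n-z_n\|^2+\|z_n-t_n\|^2=O(\|u\|^2-\|v\|^2)=O(\Lambda_n).\tag{3.4}$$
Thus $v$, $w$ and $Y$ equal $u+O(\varepsilon)$. Using $\sigma\le\sqrt\sigma$, the bound $(\|Y\|-\|Z\|)^2\le\|Y\|^2-\|Z\|^2$ and (3.2), we also get
$$D=g-F+O(\varepsilon),\quad\sigma(u-Z)=O(\varepsilon),\quad u_{n+1}=Z+O(\varepsilon),\quad\|Z\|=\|u\|+O(\varepsilon).\tag{3.5}$$
The vector $U=\beta u+(\sigma-\beta)w+cZ$ is a convex combination. Therefore
$$\begin{aligned}\|U\|^2&\le\beta\|u\|^2+(\sigma-\beta)\|w\|^2+c\|Z\|^2-c\beta\|u-Z\|^2-c(\sigma-\beta)\|w-Z\|^2\\&\le s_n-\Lambda_n+2\alpha\big(\eta(\sigma-\beta)+c\big)\langle D,v\rangle+O(\alpha^2R^2).\end{aligned}$$
Also $s_{n+1}=\|U\|^2-2c\nu\alpha\langle D,Z\rangle+O(\alpha R\varepsilon)$. Insert (3.5) and discard the nonpositive term $-2\alpha\eta(\sigma-\beta)\langle F,u\rangle$. This gives (3.3).

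For each fixed $\vartheta>0$, Young's inequality bounds the error in (3.3) by $\vartheta\Lambda_n+O(\alpha^2R^2)$. We use this repeatedly.

*Step 2. Suppose that $\{x_n\}$ is bounded. There are numbers $\psi(m)\ge0$ with $\psi(m)/m\to0$ and the following property. If $\Lambda_{n+i}=O(\alpha_{n+i})$ for $0\le i<m$ along a sequence of indices $n\to\infty$, then along that sequence*
$$\limsup\sum_{i<m}\xi_{n+i}\le\psi(m).$$
*If $\sigma_n/\alpha_n\to\infty$, we may take $\psi=0$.*

Indeed, at the indices $j=n+i$ we have $\varepsilon_j\to0$. By (3.4) and the remark after Lemma 2.1, $Ny_j-Mx_j\to0$. So (3.5) yields $x_{j+1}-Mx_j\to0$, and hence $x_{n+i}-M^ix_n\to0$ for $0\le i\le m$.

Pass to a subsequence that realizes the upper limit and on which each ratio $\sigma_{n+i}/\alpha_{n+i}$ converges in $[0,\infty]$. Let $l$ be the first $i<m$ for which this limit is infinite, and let $l=m$ if there is none.

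For $i<l$ we have $\sigma_j\to0$, so $\xi_j=\langle g,u_j-\nu u_{j+1}\rangle+o(1)$. With $r=1+\sup\|u_n\|$ and $\theta_0=0$, Lemma 2.3(ii) gives
$$\sum_{i<l}\xi_{n+i}=(1-\nu)\sum_{i<l}\langle g,u_{n+i}\rangle+\nu\langle g,u_n-u_{n+l}\rangle+o(1)\le l\theta_l+2r\|g\|+o(1).$$

For $i=l<m$, the last term of $\Lambda_j$ forces $u_j-Z_j\to0$. Thus $x_j-Mx_j\to0$. The same then holds for $l\le i<m$, and Lemma 2.3(i) gives $\limsup\xi_j\le0$ at these indices.

We may therefore take $\psi(m)=2r\|g\|+\max_{l\le m}l\theta_l$. If $\sigma_n/\alpha_n\to\infty$, then always $l=0$, and the upper limit is at most $0$.

*Step 3. We have $x_n\to\bar x$ if there are $\kappa,\vartheta>0$ and real numbers $V_n$ such that $s_n\le2V_n+o(1)$ and, for large $n$,*
$$V_{n+1}\le(1-\kappa\alpha_n)V_n-\vartheta\Lambda_n+2\alpha_n\xi_n+o(\alpha_n)R_n^2.\tag{3.6}$$

Indeed, $\xi_n=O(R_n)$, and eventually $R_n^2\le4V_n+3$. So eventually $V_{n+1}\le(1-\kappa\alpha_n/2)V_n+O(\alpha_n)$. Hence $\{V_n\}$ and $\{x_n\}$ are bounded.

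Suppose that $\alpha_{n+1}/\alpha_n\to1$, and fix $m$. Iterating (3.6) gives
$$V_{n+m}\le(1-\kappa m\alpha_n)V_n+\alpha_n\Theta_n+o(\alpha_n),\qquad\Theta_n=\sum_{i<m}\Big(2\xi_{n+i}-\frac{\vartheta\Lambda_{n+i}}{2\alpha_n}\Big).$$
Step 2 applies along the indices with $\Theta_n>0$, so $\limsup\Theta_n\le2\psi(m)$. The sum of $\alpha_n$ over each residue class modulo $m$ diverges. Lemma 2.2 therefore gives $\limsup V_n\le2\psi(m)/(\kappa m)$. Letting $m\to\infty$, we obtain $s_n\to0$.

If instead $\sigma_n/\alpha_n\to\infty$, use the same argument with $m=1$ and $\psi=0$.

*Step 4. Under (3.1), inequality (3.6) holds with $V_n=s_n$.*

Indeed, take $b=0$ if $\rho^2+\nu^2<1$. Otherwise take $b$ strictly between $b^*$ and $\liminf\sigma_n/\alpha_n$. Then $\min h_b>0$ by Lemma 2.4. Also there is $\vartheta_1\in[0,1)$ with $b\alpha_n\le\vartheta_1\sigma_n$ for large $n$.

By (3.5) there is $\tilde Z=Z+O(\varepsilon)$ with $\|\tilde Z\|=\|u\|$. Choose $\varphi$ with $\langle u,\tilde Z\rangle=s_n\cos\varphi$. Then
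$$\langle F,u-\nu\tilde Z\rangle\ge\langle u,u-\nu\tilde Z\rangle-\rho\|u\|\|u-\nu\tilde Z\|=h_0(\varphi)s_n .$$
The last term of $\Lambda_n$ gives
$$\vartheta_1\Lambda_n\ge cb\alpha\|u-\tilde Z\|^2-O(\alpha R\varepsilon)=2cb\alpha(1-\cos\varphi)s_n-O(\alpha R\varepsilon).$$
Substituting both bounds in (3.3), we obtain
$$s_{n+1}\le(1-2\alpha c\min h_b)s_n-\tfrac12(1-\vartheta_1)\Lambda_n+2\alpha\xi_n+O(\alpha^2R^2).$$
Step 3 now gives $x_n\to\bar x$. The assertion about (1.2) follows from [1]. □

Since $\sigma_n\ge\beta_n$, Theorems YLK and CGY belong to the case $\sigma_n/\alpha_n\to\infty$. There the proof reduces to an argument in the style of [6]. We next show that (3.1) cannot be weakened. Testing operator classes with multiplications by complex numbers is a familiar device; see [15].

**Theorem 3.2.** *Let $\rho^2+\nu^2\ge1$. Each of the following occurs for data satisfying the standing assumptions, with $A=B_1=B_2=0$.*

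*(a) Let $(\beta_n,\gamma_n,\delta_n)=(0,k,1-k)$. There are a compact convex $C\subset\mathbb R^3$, mappings $S,Q$ and a point $x_0$ such that, for every choice of $\{\alpha_n\}$, $\mathrm{dist}(x_n,\Omega)\ge1$ for all $n$. The arithmetic means of $\{x_n\}$ converge to a point of $\Omega$ at distance $\sqrt{\rho^2+\nu^2-1}$ from $\bar x$.*

*(b) Let the parameters satisfy condition (i) of Theorem 3.1 and $\limsup\sigma_n/\alpha_n<b^*$. There are linear $S,Q$ on $C=\mathbb R^2$ such that $\|x_n\|\to\infty$ for every $x_0\ne0$.*

*(c) Let $\alpha_n=1/(n+n_0)$ with $n_0$ large, $\beta_n=0$ and $\sigma_n=b^*\alpha_n$. There are linear $S,Q$ on $C=\mathbb R^2$ such that $\{x_n\}$ diverges for every $x_0\ne0$.*

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$. In all three cases $t_n=x_n$.

(a) Put
$$r=\sqrt{1-\nu^2},\qquad\zeta=\nu+ir,\qquad\chi=1-\nu\bar\zeta,\qquad d=\sqrt{\rho^2-r^2}.$$
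Then $|\zeta|=1$, $\zeta\ne1$ and $|\chi|^2=\operatorname{Re}\chi=r^2$.

Set $N_1p=\zeta p$ for $|p|\le2$ and $N_1p=kp$ for $|p|\ge4/(1-k)$. For $p$ in the first region and $\tilde p$ in the second,
$$|\zeta p-k\tilde p|\le2+k|\tilde p|\le|\tilde p|-2\le|p-\tilde p|.$$
By Kirszbraun's theorem, $N_1$ extends to a nonexpansive mapping of $\mathbb C$. Its fixed-point set is convex and has $0$ as an isolated point, so it equals $\{0\}$.

The mapping $S_1=(N_1-kI)/(1-k)$ is continuous with compact support. Choose $R_1\ge\max\{2,\sup|S_1|\}$, and let $\Pi$ be the projection onto the unit disc. Define
$$C=\{|p|\le R_1\}\times[0,1],\qquad S(p,p')=(S_1p,p'),\qquad Q(p,p')=(\bar\chi\,\Pi p,\ d\,|\Pi p|).$$
Both mappings send $C$ into $C$. The mapping $S$ is $k$-strictly pseudocontractive, and $Q$ is a $\rho$-contraction. Moreover $\Omega=\{0\}\times[0,1]$ and $\bar x=(0,0)$.

Write $x_n=(p_n,p_n')$ and start from $(1,0)$. While $1\le|p_n|\le2$, the first coordinate of $y_n$ has modulus at most $2$. So (3.2) gives
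$$p_{n+1}=\zeta\Big((1-\alpha_n\chi)p_n+\alpha_nr^2\frac{p_n}{|p_n|}\Big),\qquad p'_{n+1}=p'_n+(1-\nu)\alpha_n(d-p'_n).$$
We have $\operatorname{Re}(1-\alpha_n\chi)=1-\alpha_nr^2$ and $|1-\alpha_n\chi|\le1-\alpha_nr^2/2$. Therefore
$$1\le(1-\alpha_nr^2)|p_n|+\alpha_nr^2\le|p_{n+1}|\le(1-\alpha_nr^2/2)|p_n|+\alpha_nr^2\le2 .$$
By induction, $1\le|p_n|\le2$ for all $n$. It follows that $p_n'\to d$. Since $p_{n+1}-\zeta p_n\to0$ and $\zeta\ne1$, the means of $\{p_n\}$ tend to $0$. Thus the means of $\{x_n\}$ tend to $(0,d)$.

(b), (c) Take $\zeta=e^{i\varphi^*}$ from Lemma 2.4, $\chi=1-\nu\bar\zeta$ and $q=\rho\bar\chi/|\chi|$. Let $Sx=(\zeta-k)x/(1-k)$ and $Qx=qx$. By (3.2), $x_{n+1}=m_nx_n$, where
$$m_n=\sigma+\eta(\sigma-\beta)\alpha(q-1)+c\big(\zeta+\alpha(q-1)(\zeta-\nu)\big).$$
In both cases $\sigma_n=O(\alpha_n)$. Since $h_{b^*}(\varphi^*)=0$, we get
$$|m_n|\ge\operatorname{Re}(m_n\bar\zeta)=1+(1-\cos\varphi^*)(b^*\alpha_n-\sigma_n)+O(\alpha_n^2).$$

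In case (c), $\sum\alpha_n^2<\infty$, so $\inf|x_n|>0$ when $n_0$ is large. Also $m_n\to\zeta\ne1$, so $\{x_n\}$ diverges.

In case (b), there is $\kappa>0$ with $|m_n|\ge1+\kappa\alpha_n$ for large $n$. This persists, with a smaller $\kappa$, if $\zeta$ is moved slightly on the unit circle and $q$ is kept fixed. The coefficient of $\zeta$ in $m_n$ is $c(1-\alpha+\alpha q)$, which is nonzero because $\operatorname{Re}q>0$. After excluding countably many $\zeta$, no $m_n$ vanishes, and $|x_n|\to\infty$. □

In these examples both $Q$ and $S$ rotate. The next theorem shows that both rotations are needed for failure at the weights of Theorem 3.2(a) with a constant step $\lambda$. The telescoping in its first part is the idea behind Zames–Falb multipliers; see [16].

**Theorem 3.3.** *Let conditions (i) and (ii) of Theorem 3.1 hold, and let $\alpha_{n+1}/\alpha_n\to1$. Then $x_n\to\bar x$ strongly, for all $k,\rho\in[0,1)$ and $\eta\in[0,1]$, in each of the following cases:*

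*(a) $Q$ is the restriction to $C$ of the gradient of a differentiable function on a neighborhood of $C$;*

*(b) $S$ is the restriction to $C$ of a $k$-strictly pseudocontractive gradient mapping on $H$, $\delta_n\equiv1-k$, and $\lambda_n$ is constant.*

*Proof.* Steps 1–3 above do not use (3.1), so it suffices to verify the hypotheses of Step 3. Put $\kappa=(1-\nu)(1-\rho)$, and note that $R_{n+1}=O(R_n)$.

(a) Choose $f$ with $\nabla f(x)=x-Qx+g$ on $C$ and $f(\bar x)=0$. Then $f$ is convex on $C$, $\nabla f(x_n)=F$ and $0\le f(x_n)\le2s_n$. By (3.5), $c(Z-u)=x_{n+1}-x_n+O(\varepsilon)$. Hence
$$\begin{aligned}-c\langle F,u-\nu Z\rangle&=-c(1-\nu)\langle F,u\rangle+\nu\langle F,x_{n+1}-x_n\rangle+O(R\varepsilon)\\&\le-c\kappa s_n+\nu\big(f(x_{n+1})-f(x_n)\big)+O(R\varepsilon).\end{aligned}$$
Put $V_n=s_n-2\nu\alpha_nf(x_n)$, so that $(1-4\alpha_n)s_n\le V_n\le s_n$. Since $\alpha_{n+1}-\alpha_n=o(\alpha_n)$, inequality (3.3) gives (3.6) with the constants $\kappa\inf c_n$ and $1/2$.

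(b) Here $\sigma_n=\beta_n=0$ and $x_{n+1}=Ny_n-\nu\alpha_nD_n$. Put $\Delta_n=x_{n+1}-x_n$. Then $Z=u+\Delta_n+O(\alpha R)$ and $\|F\|\le2\|u\|$. So (3.3) and Young's inequality give
$$s_{n+1}\le(1-\kappa\alpha)s_n+\frac{4\alpha}{\kappa}\|\Delta_n\|^2-\frac{\Lambda_n}2+2\alpha\xi_n+O(\alpha^2R^2).\tag{3.7}$$

Let $E_n=E(y_n,y_{n+1})$ and $\varepsilon'=\sqrt{\Lambda_n+\Lambda_{n+1}+E_n}+\alpha R$. We have $y_{n+1}-Ny_n=O(\varepsilon')$ and $E(y_n,\bar x)\le\Lambda_n$. Lemma 2.5 yields $y_n-Ny_{n+1}=O(\varepsilon')$, that is,
$$\Delta_{n+1}=-\Delta_n+O(\varepsilon').$$
Since $\lambda_n$ is constant, $\|t_{n+1}-t_n\|\le\|\Delta_n\|$. Expanding the squares, we obtain
$$\|\Delta_{n+1}\|^2\le\|\Delta_n\|^2-E_n+2\alpha\langle D_{n+1}-D_n,\ t_{n+1}-t_n-\nu\Delta_{n+1}\rangle+o(\alpha)R^2 .$$
Up to $O(R\varepsilon')$, the inner product equals
$$(1+\nu)\langle Qx_{n+1}-Qx_n-\Delta_n,\Delta_n\rangle\le-\kappa\|\Delta_n\|^2.$$
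With $L=4/\kappa^2$, Young's inequality now gives
$$L\|\Delta_{n+1}\|^2\le(1-2\kappa\alpha)L\|\Delta_n\|^2+\tfrac18(\Lambda_n+\Lambda_{n+1})+o(\alpha)R^2.\tag{3.8}$$

Put $V_n=s_n+L\|\Delta_n\|^2-\Lambda_n/8$. Adding (3.7) and (3.8) gives (3.6) with $\vartheta=1/4$. Finally $\Lambda_n\le s_n+O(\alpha R^2)$, so $s_n\le2V_n+o(1)$. □

We now take constant weights and drop the condition $(\gamma+\delta)k\le\gamma$ as well. The first inequality in (3.9) below is the one that the calculus of [7, 8] gives for nonexpansiveness of the step without viscosity. The theorem decides what happens on its boundary.

**Theorem 3.4.** *Fix $k,\rho,\eta,a_i,\mu_i$, constant weights $\beta,\gamma,\delta$ with $\delta>0$, a constant step $\lambda\in(0,2a_0)$, and $\{\alpha_n\}$ with $\alpha_{n+1}/\alpha_n\to1$. Consider one of two classes of data satisfying the standing assumptions:*

*(I) $A=B_1=B_2=0$ and $C$ is arbitrary. In this case put $\omega=0$.*

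*(II) $C=H$. In this case put $\omega=\omega_0:=\dfrac{\lambda}{2a_0-\lambda}+\dfrac{\mu_1}{2a_1-\mu_1}+\dfrac{\mu_2}{2a_2-\mu_2}$.*

*Then $x_n\to\bar x$ for all Hilbert spaces, all data in the class and all $x_0$ if and only if*
$$\delta\le(1-k)\Big(1-\frac{\omega\beta^2}{1-\beta+\omega\beta}\Big),\qquad\text{and}\qquad\rho^2+\big(\beta+(1-\eta)\gamma\big)^2<1\ \text{ in case }\delta=1-k.\tag{3.9}$$
*For arbitrary data satisfying the standing assumptions, (3.9) with $\omega=\omega_0+3$ is sufficient.*

*Proof.* In each case $T=GP_C(I-\lambda A)$ has index $\omega$. We keep the notation of Theorem 3.1; identity (3.2) holds without any sign condition. Put
$$\ell=\beta-\sigma,\qquad W_0=\beta u-\ell v=\sigma u+\ell(u-v),\qquad e_1=\|u\|^2-\|v\|^2,\qquad e_2=\|u-v\|^2.$$
Then $e_2\le\omega e_1$ and
$$\|W_0\|^2=\sigma^2\|u\|^2+\ell\sigma e_1+\ell\beta e_2.\tag{3.10}$$
The first inequality in (3.9) is equivalent to $\omega\beta\ell\le(1-\beta)\sigma$, and it implies $\sigma\ge0$.

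*Step 1. Condition (3.9) is sufficient if $\sigma=0$ or $\ell\le0$.*

Indeed, if $\sigma>0$ and $\ell\le0$, then Theorem 3.1 applies with $\sigma/\alpha_n\to\infty$.

If $\sigma=0$, then $\beta+\gamma=k$, and either $\beta=0$ or $\omega=0$. For $\beta=0$ we use Theorem 3.1 directly. For $\beta>0$ and $\omega=0$ we have $t_n=x_n$. Then (1.3) coincides with the scheme with weights $(0,k,1-k)$ and with $\eta\gamma/k$ in place of $\eta$. Its value of $\nu$ is $\beta+(1-\eta)\gamma$, so Theorem 3.1 applies again.

*Step 2. Condition (3.9) is sufficient if $\sigma>0$ and $\ell>0$.*

Indeed, (3.2) reads $u_{n+1}=W+cZ$, where $W=W_0-\nu'\alpha D$ and $\nu'=\eta\ell+c\nu$. Put $\tau=c-\nu'=\delta+\eta\gamma>0$ and $J=\|W/\sigma-Z\|$. By (3.10),
$$\frac{\|W_0\|^2}\sigma+c\|v\|^2=s_n-(1-\beta)e_1+\frac{\ell\beta}\sigma e_2\le s_n .$$
Hence
$$s_{n+1}=\frac{\|W\|^2}\sigma+c\|Z\|^2-\sigma cJ^2\le s_n-\sigma cJ^2+2\alpha\Big\langle D,cv-\frac{\nu'}\sigma W_0\Big\rangle+O(\alpha^2R^2).$$
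Since $\|W_0/\sigma\|\ge\|u\|$ by (3.10), we also have
$$e_1\le\|W/\sigma\|^2-\|Z\|^2+O(\alpha R^2)=O(RJ+\alpha R^2).$$
So $\|u-v\|=O(\sqrt{RJ}+\sqrt\alpha R)$.

The inner product above equals $\tau\langle g-F,u\rangle+O(R\|u-v\|)$. Young's inequality with exponents $4$ and $4/3$ yields
$$s_{n+1}\le\big(1-2\tau(1-\rho)\alpha\big)s_n-\tfrac12\sigma cJ^2+2\tau\alpha\langle g,u\rangle+O(\alpha^{4/3}R^2).$$
As in Step 3 of Theorem 3.1, $\{x_n\}$ is bounded.

Along any subsequence with $J\to0$ we have $e_1\to0$ and $u-Z\to0$, and therefore $x_n-Mx_n\to0$. Lemma 2.3(i) gives
$$\limsup\Big(2\tau\langle g,u_n\rangle-\frac{\sigma cJ_n^2}{2\alpha_n}\Big)\le0.$$
Now $s_n\to0$ by Lemma 2.2.

*Step 3. Condition (3.9) is necessary.*

Indeed, if its second part fails, use the reduction in Step 1 and Theorem 3.2(a). The mappings there are defined on all of $\mathbb R^3$, so the example also serves for class (II).

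Suppose that the first part fails. Take $C=H=\mathbb C$ and $Q=0$. Let $T$ and $N$ be multiplications by $t\ne0$ and $\zeta$, where $|\zeta|=1$. Then $x_{n+1}=m_nx_n$ with $m_n\to\beta-\ell t+c\zeta t$. For all but countably many $\zeta$, no $m_n$ vanishes. It therefore suffices to realize a value of $t$ with
$$|\beta-\ell t|+c|t|>1.\tag{3.11}$$
If $\sigma<0$, take $t=1$.

Otherwise we are in class (II), with $\beta>0$ and $\omega\beta\ell>(1-\beta)\sigma$. Let $\omega_1,\omega_2,\omega_3$ be the three summands of $\omega_0$. For small $\theta>0$, let $\lambda A,\mu_1B_1,\mu_2B_2$ be the multiplications by
$$d_j=\Big(\frac{1+\omega_j}{2\omega_j}+\frac{i}{\omega_j\theta}\Big)^{-1},\qquad j=1,2,3.$$
Then $A,B_1,B_2$ have the prescribed constants of inverse strong monotonicity. Also
$$d_j=-i\omega_j\theta+O(\theta^2),\qquad1-|1-d_j|^2=|d_j|^2/\omega_j.$$
Thus $t=\prod_j(1-d_j)$ satisfies $1-|t|^2=\omega\theta^2+O(\theta^3)$ and $|1-t|^2=\omega^2\theta^2+O(\theta^3)$.

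By (3.10), the left side of (3.11) equals $1+\beta\omega\theta+O(\theta^2)$ if $\sigma=0$. If $\sigma>0$, it equals
$$1+\frac{\omega\theta^2}2\Big(\frac{\omega\beta\ell}\sigma-(1-\beta)\Big)+O(\theta^3).$$
In both cases (3.11) holds for small $\theta$. □

Two cases remain undecided. For arbitrary $C$ and $\beta>0$, Theorem 3.4 leaves the range between the bounds given by $\omega_0$ and $\omega_0+3$. For $\rho^2+\nu^2\ge1$, Theorems 3.1 and 3.2 do not classify all parameter sequences with $\liminf\sigma_n/\alpha_n\le b^*\le\limsup\sigma_n/\alpha_n$.

**Corollary 3.5.** *Let $\eta=0$, as in Theorem YLK. Let $\alpha_{n+1}/\alpha_n\to1$, and let condition (ii) of Theorem 3.1 hold. Then $x_n\to\bar x$ for all data and all weights with $(\gamma_n+\delta_n)k\le\gamma_n$ and $\inf\delta_n>0$ if and only if $\rho^2+k^2<1$. The same is true if $A=0$ and only bounded sets $C$ are allowed.*

**Corollary 3.6.** *Let $\eta=1$, as in Theorem CGY, and let $\alpha_{n+1}/\alpha_n\to1$.*

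*(a) Under conditions (i) and (ii) of Theorem 3.1, $x_n\to\bar x$ for every $\rho<1$.*

*(b) For $A=B_1=B_2=0$ and constant weights with $\delta>0$, $x_n\to\bar x$ for all data if and only if either $\delta<1-k$, or $\delta=1-k$ and $\rho^2+\beta^2<1$.*

**Example 3.7.** Failure can occur with $\rho<1/2$. On $\mathbb C$, let $Sx=5ix$ and $Qx=\frac{25-60i}{169}x$, so that $k=12/13$ and $\rho=5/13$. The iteration
$$x_{n+1}=\tfrac{12}{13}x_n+\tfrac1{13}S\big(\alpha_nQx_n+(1-\alpha_n)x_n\big)=\frac{12+5i}{13}\Big(1-\frac{60i}{169}\alpha_n\Big)x_n$$
is the method of [2] with $\beta=0$, and also the method of [3] with $\gamma=0$. Its only common solution is $0$, yet $|x_n|$ increases at every step when $x_0\ne0$.
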